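\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{gameruleset}{Ruleset}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\TW}{\textsc{Transverse Wave}}

\begin{document}

\begin{center}
{\bf TRANSVERSE WAVE ON A RANDOM BOARD: A HARD GAME\\
WHOSE WINNER OSCILLATES WITH THE BOARD SIZE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\noindent
In this paper, we ask who wins the PSPACE-complete game \TW{} when the cells of an $m\times n$ board are colored by fair coin flips. Away from a sequence of sharp thresholds, the dimensions alone give the answer with high probability. Let $\Lambda=\log_2\bigl(m/(\kappa\log_2 n)\bigr)$, where $\kappa\approx4.16$ is defined by an explicit entropy recurrence. Suppose that $n\to\infty$, that $\log n\ll m\le 2^{(1-\delta)n}$ for a fixed $\delta>0$, and that $\Lambda$ stays bounded away from the integers. Then, with probability $1-n^{-\omega(1)}$, the board has value $*$ if $\lfloor\Lambda\rfloor$ is even and value $0$ if $\lfloor\Lambda\rfloor$ is odd. With the same probability, normal and mis\`ere play have the same winner. The proof connects \TW{} to a deterministic game in which the players spend entropy to bias their moves.

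\section{The Game Dynamics of \TW{} on Random Boards}

A hardness theorem tells us that a ruleset has difficult positions. Two players who set up a board by chance would like to know something else: is the game fair, and which of their moves will matter?

\subsection{Hard Positions and Typical Positions}

Burke, Ferland, and Teng \cite{TW} introduced \TW{}, following their study of quantum games \cite{QCGT}. They showed that it is isomorphic to Schaefer's \textsc{Avoid True} \cite{Schaefer}, and hence PSPACE-complete, and they studied its values on boards with at most one purple cell per column. They also noted that the all-green board is trivial, so that purple cells must be placed before play begins. We study the simplest way to place them, which is to flip a coin for each cell.

Outcomes of random games have been studied on minimax trees by Pearl \cite{Pearl}, on Galton--Watson trees by Holroyd and Martin \cite{HM}, and on percolation boards by Basu, Holroyd, Martin, and W\"astlund \cite{BHMW}. In the tree models, different options lead to independent games. In \TW{}, all the options share one board, and a player can prepare a column now in order to use it later. We know of no earlier determination of the winner of random \TW{} or \textsc{Avoid True} positions.

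\subsection{A Wave of Winners}

\begin{gameruleset}[\TW{} \cite{TW}]
The board has $m$ rows and $n$ columns of green and purple cells. A move picks a column that has a green cell. Every row that is purple in this column becomes entirely purple, and then so does the column. A player with no move loses under normal play and wins under mis\`ere play.
\end{gameruleset}

A \emph{random board} is uniform among the $2^{mn}$ colorings. We write $\log$ for $\log_2$ and $L$ for $\log n$. The constant $\kappa$ is defined in Section~\ref{sec:constant}, and $4.15<\kappa<4.17$.

\begin{theorem}[The Value of a Random Board]\label{thm:main}
Fix $\delta>0$. Consider any sequence of dimensions with $n\to\infty$, $m/\log n\to\infty$, and $m\le2^{(1-\delta)n}$, for which
\[
\Lambda=\log\frac{m}{\kappa\log n}
\]
is at distance at least $\delta$ from every integer. With probability $1-n^{-\omega(1)}$, the random $m\times n$ board $G$ has value
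\[
G=\begin{cases}
*, & \lfloor\Lambda\rfloor\text{ even (the first player wins)},\\
0, & \lfloor\Lambda\rfloor\text{ odd (the second player wins)},
\end{cases}
\]
and the same player wins under mis\`ere play.
\end{theorem}

In this range, doubling the number of rows changes the winner. On square boards the prediction is especially reliable, and no choice of opening affects it.

\begin{corollary}[Square Boards]\label{cor:square}
Suppose that $m=n$ in Theorem~\ref{thm:main}. Then its conclusion fails with probability at most $\exp(-n^{1/2-o(1)})$. Moreover, with probability $1-n^{-\omega(1)}$, every sequence of at most $\log n-4\log\log n$ distinct columns is a legal opening and leaves the winner unchanged.
\end{corollary}

\subsection{A Partizan Interpretation of \TW{}}

A row \emph{survives} a set $P$ of columns if it is initially green throughout $P$. After $P$ has been played, a column $j\notin P$ is legal exactly when some row survives $P\cup\{j\}$. So when the game ends, $P$ is the green set of every surviving row.

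Accordingly, let the first player \emph{own} the rows with an odd number of green cells, and let the second player own the others. For mis\`ere play, exchange the owners. In both conventions, \emph{the winner is the player whose rows survive to the end}. Our arguments about the winner use only this description, so they cover both conventions. We call the predicted winner Alice, whether she moves first or second, and we call her opponent Bob.

A typical column halves each player's supply of rows. Among $n$ columns, however, one can find a pattern of probability about $1/n$. Each move thus comes with a budget of $L$ bits, which becomes significant when $O(L)$ rows remain. Section~\ref{sec:entropy} makes this precise. Section~\ref{sec:strategy} gives Alice's strategy on boards with $O(L)$ rows, and Section~\ref{sec:tall} passes to taller boards.

\subsection{The Threshold Constant}\label{sec:constant}

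The price of keeping $y$ out of $z$ rows, for $0\le y\le z$, will be
\[
I(z,y)=y\log\frac{2y}{z}+(z-y)\log\frac{2(z-y)}{z},
\]
extended to the boundary by continuity. This function is convex and homogeneous of degree one, with
\[
\partial_zI=\log\frac{2(z-y)}z,\qquad \partial_yI=\log\frac y{z-y}.
\]
Put $\sigma=2\ln2$ and $t=|2y-z|/z$. Expanding the logarithms gives
\begin{equation}\label{eq:series}
I(z,y)=\frac{zt^2\chi(t)}{\sigma}=\frac{(2y-z)^2\chi(t)}{\sigma z},
\qquad \chi(t)=\sum_{j\ge1}\frac{t^{2j-2}}{j(2j-1)}.
\end{equation}
The function $\chi$ increases from $1$ to $\sigma$ on $[0,1]$, and $\chi(t)\le1+t^2/5$ for $t\le1/2$. In particular,
\begin{equation}\label{eq:dev}
|y-z/2|\le0.589\sqrt{z\,I(z,y)}.
\end{equation}
The prices of keeping at least $y$ rows and at most $y$ rows are
\[
I^+(z,y)=I(z,\max\{y,z/2\}),\qquad I^-(z,y)=I(z,\min\{y,z/2\}).
\]
The function $I^+$ is nonincreasing in $z$ and nondecreasing in $y$. The reverse holds for $I^-$.

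Let $\rho=\log(4/3)$ and $v_0=2/\rho$. For $k\ge1$, define $v_k$ and $t_k\in(0,1)$ by
\begin{equation}\label{eq:rec}
I(v_k,v_{k-1})=1,\qquad
v_{k-1}=\begin{cases}v_k(1+t_k)/2,&k\text{ odd},\\ v_k(1-t_k)/2,&k\text{ even}.\end{cases}
\end{equation}
Thus $t_k$ is the unique root of the monotone equation $t^2\chi(t)/(1\pm t)=\sigma/(2v_{k-1})$. Read backwards, the sequence describes one player's rows being alternately attacked and defended with a full budget. It stops at the size below which \emph{two} columns together can remove them all. Its first terms, rounded, are as follows.
\[
\begin{array}{c|cccccc}
k&0&1&2&3&4&5\\\hline
v_k&4.8188&6.6544&18.3157&30.187&70.225&127.18\\
t_k&&0.4483&0.2734&0.2135&0.1403&0.1043
\end{array}
\]

\begin{proposition}[Convergence of the Recurrence]\label{prop:v}
We have
\begin{equation}\label{eq:ratio}
1.27<\frac{t_k}{t_{k+1}}<\sqrt2\quad(k\ge2\text{ even}),\qquad
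1.4<\frac{t_k}{t_{k+1}}<1.7\quad(k\text{ odd}).
\end{equation}
The limit $\kappa:=\lim_{k\to\infty} v_k/2^k$ exists, and $4.15<\kappa<4.17$.
\end{proposition}

\begin{proof}
The $v_k$ increase and $v_kt_k^2\chi(t_k)=\sigma$. Hence the $t_k$ decrease, and
\[
\Bigl(\frac{t_k}{t_{k+1}}\Bigr)^2=\frac{2}{1+(-1)^kt_{k+1}}\cdot\frac{\chi(t_{k+1})}{\chi(t_k)}.
\]
For $k\ge2$ we have $t_{k+1}<0.214$ and $\chi(t_k)<1.013$, which gives \eqref{eq:ratio}. The table covers $k=1$.

The increments of $\ln(v_k/2^k)$ are $-\ln(1+t_1),-\ln(1-t_2),\ldots$. They alternate in sign and tend to zero. Their absolute values decrease, because $t_k/t_{k+1}>1+t_k$ for odd $k$. So the limit exists and lies between any two consecutive terms. Iterating \eqref{eq:rec} gives $v_{15}/2^{15}\approx4.154$ and $v_{16}/2^{16}\approx4.163$.
\end{proof}

\section{Connection to a Game of Entropy Budgets}\label{sec:entropy}

Fix a constant $C$. A \emph{short board} has $n$ columns and at most $CL$ rows. In a \emph{random short board}, the owner of each row is prescribed, and the rows are independent and uniform subject to the resulting parities. The cells in any $n-1$ columns are then independent fair coins.

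\subsection{The Cost of a Set of Columns}

Let $R$ be a set of rows, consisting of Alice's rows $A$ and Bob's rows $B$. The \emph{type} on $R$ of a tuple $T$ of distinct columns records how many rows of $A$, and how many of $B$, show each color pattern on $T$. Let $H_A$ and $H_B$ be the entropies of these two pattern distributions. The \emph{cost} of $T$, or of its type, is
\[
c_R(T)=\frac{|A|}{L}(|T|-H_A)+\frac{|B|}{L}(|T|-H_B).
\]
For bounded $|T|$ there are $L^{O(1)}$ types. A fixed tuple has a given type of cost $c$ with probability $n^{-c}$, up to a factor $L^{O(1)}$ in either direction \cite[Section 11.1]{CT}.

Cost is nonnegative and superadditive over disjoint sets of columns. Suppose $J$ and $T$ are disjoint, and let $R_\pi$ be the set of rows of $R$ with pattern $\pi$ on $J$. The chain rule for entropy gives
\begin{equation}\label{eq:chain}
c_R(J\cup T)=c_R(J)+\sum_\pi c_{R_\pi}(T).
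\end{equation}

\subsection{Generic Columns}

Alice needs columns of a chosen type that give Bob no new opportunities. The next lemma supplies them. It is modeled on the generic extensions that Shelah and Spencer \cite{SS} used for sparse random graphs. Put $\eta=L^{-1/2}$, so that $n^\eta$ grows faster than every power of $L$.

\begin{lemma}[Generic Columns]\label{lem:generic}
Fix $r$. A random short board has the following property with probability $1-n^{-\omega(1)}$. Let $R$ be any set of rows, let $h\in\{1,2\}$, and take any type of $h$-tuple on $R$ with cost $\gamma\le h-4\eta$. If $h=2$, assume that the type is symmetric in the two columns. Then there is a tuple $J$ of this type such that every set $T$ of at most $r$ other columns has a subset $T_0$ with
\begin{align}
c_R(J\cup T_0)&\le\gamma+c_R(T_0)+3\eta,\label{eq:ga}\\
c_R(J\cup T)&\le\gamma+c_R(T_0)+|T\setminus T_0|+3\eta.\label{eq:gb}
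\end{align}
\end{lemma}

\begin{proof}
There are only $n^{O(1)}$ choices of $R$ and the type, so fix them. Put $N=\lceil n^\eta\rceil$ and $q=\lceil n^{(\gamma+\eta)/h}\rceil$. Form $N$ blocks, each consisting of $h$ pools of $q$ columns, with all pools disjoint. This uses $O(n^{1-\eta/2})<n$ columns. A \emph{candidate} takes one column from each pool of one block. There are $Nq^h=O(n^{\gamma+2\eta})$ candidates.

Let $Z$ count the candidates of the desired type in one block. Then $\mathbb EZ\ge n^\eta/L^{O(1)}\to\infty$. If $h=1$, then $Z$ is binomial. If $h=2$, symmetry and superadditivity show that the type required of each single column costs at most $\gamma/2$. Writing $p$ for the probability of that type, we get
\[
\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac1{\mathbb EZ}+\frac2{qp}=o(1).
\]
In both cases $Z>0$ with probability $1-o(1)$. The blocks are independent. So, except with probability $e^{-\Omega(N)}=n^{-\omega(1)}$, there are at least $N/4$ disjoint candidates of the desired type.

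Suppose each of these candidates $J$ has a set $T_J$ for which no $T_0$ works. The sets $J\cup T_J$ have size at most $r+2$, and $\Omega(N)$ of them are distinct. The sunflower lemma \cite{ER} says that more than $d!(w-1)^d$ sets of size $d$ include $w$ sets whose pairwise intersections all equal one core. It gives us a sunflower with $N^{\Omega(1)}$ members. Call its core $T_0$, and discard the at most $r+2$ members whose $J$ meets $T_0$. By the pigeonhole principle, there are $\lceil L\rceil$ remaining members for which the tuples $(T_0,J,T_J\setminus T_0)$ have the same type. Either all of them violate \eqref{eq:ga}, or all of them violate \eqref{eq:gb}.

Consider the second case, and put $d=|T_J\setminus T_0|$. There are $O(n^{\gamma+2\eta+d})$ choices for each petal $(J,T_J\setminus T_0)$. Given the colors of $T_0$, disjoint petals are independent, and each completes the required type with probability at most $n^{-\gamma-d-3\eta}L^{O(1)}$. The expected number of such configurations is therefore at most
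\[
n^rL^{O(1)}\bigl(n^{-\eta}L^{O(1)}\bigr)^{\lceil L\rceil}=n^{-\omega(1)}.
\]
In the first case, apply the same count to the petals $J$, with $d=0$.
\end{proof}

\subsection{The Rules in the Limit}

Call a sequence of short boards with $n\to\infty$ \emph{regular} if they have the property of Lemma~\ref{lem:generic} for some $r=r(n)\to\infty$. We call the tuples supplied by that property \emph{generic}.

Fix a strategy for Bob on each board of a regular sequence. We play a bounded number of moves on all these boards at once, passing to a subsequence after each move. We say that \emph{Alice wins} if she wins on infinitely many of the boards. We may assume that Bob always has a move, since Alice has won if the game ends while one of her rows survives.

\begin{definition}[Size, Credit, and Safety]
Let $R$ be the set of surviving rows.
\begin{itemize}
\item The position has \emph{size} $(a,b)$ if Alice and Bob own $(a+o(1))L$ and $(b+o(1))L$ rows of $R$, respectively.
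\item It has \emph{credit} $D\ge0$ if, for each fixed $r$, the largest cost $c_R(T)$ of a set of $r$ unplayed columns is at most $r+D+o(1)$.
\item It is \emph{$r$-safe} if, for some $\varepsilon>0$ and all large $n$, at least $\varepsilon L$ of Alice's rows in $R$ survive each set of $r$ unplayed columns.
\end{itemize}
\end{definition}

Credit is an upper bound on the budget that Bob has saved from earlier turns. If only $o(L)$ of Alice's rows survive a pair of columns, then essentially three patterns remain for her rows, and the pair costs at least $(2-\log3)a-o(1)$. Hence
\begin{equation}\label{eq:safe}
\rho a>2+D\quad\Longrightarrow\quad\text{the position is $2$-safe}.
\end{equation}

\begin{lemma}[Bob's Moves]\label{lem:bob}
Suppose Bob moves from size $(a,b)$ and credit $D$ to size $(a',b')$. Put $c_a=I(a,a')$ and $c_b=I(b,b')$. Then $D':=1+D-c_a-c_b$ is nonnegative, and the new position has credit $D'$. If the old position was $2$-safe, the new one is $1$-safe.
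\end{lemma}

\begin{proof}
Let $j$ be his column and $R'$ the set of rows it leaves. By \eqref{eq:chain},
\[
c_R(j)+c_{R'}(T)\le c_R(\{j\}\cup T)\le|T|+1+D+o(1).
\]
Also $c_R(j)\to c_a+c_b$. The statement about safety follows from the definition.
\end{proof}

Now let $J$ be generic for $R$, and let $R'$ be the set of rows of $R$ that survive $J$. Let $T$ be a set of boundedly many other columns, and let $T_0$ be as in Lemma~\ref{lem:generic}. Then:
\begin{itemize}
\item[(G1)] For a player with $\Omega(L)$ rows in $R'$, the pattern distributions of $T_0$ on that player's rows in $R$ and in $R'$ differ by $o(1)$.
\item[(G2)] $c_{R'}(T)\le c_{R'}(T_0)+|T\setminus T_0|+o(1)$.
\end{itemize}
Indeed, $c_R(J\cup T_0)-c_R(J)-c_R(T_0)$ is a sum over both players and all patterns $\pi$ on $J$. Each term is the relative entropy between the distributions of $T_0$ on the player's rows in $R_\pi$ and in $R$, multiplied by $1/L$ times the number of the former rows. The sum is $o(1)$ by \eqref{eq:ga}, so Pinsker's inequality gives (G1). Next, \eqref{eq:chain} gives $c_{R'}(T)-c_{R'}(T_0)\le c_R(J\cup T)-c_R(J\cup T_0)$. Now \eqref{eq:gb} and superadditivity give (G2).

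\begin{lemma}[Alice's Moves]\label{lem:alice}
Suppose Alice is to move at size $(a,b)$ with credit $D$. Let $x<1$, $0<a'\le xa$, and $0\le b'\le xb$, with $I(a,a')+I(b,b')<1$. Then she can move to size $(a',b')$ with credit
\[
D^*=\max\{0,\ x(1+D)-1\}.
\]
If also the old position is $2$-safe, $a'>v_0$, and $I^-(a',1)>1+D^*$, then the new position is $2$-safe.
\end{lemma}

\begin{proof}
She plays a generic column with the required counts. It is unplayed and legal because $0<a'<a$. By (G1), $c_{R'}(T_0)\le x\,c_R(T_0)+o(1)$. So (G2) bounds $c_{R'}(T)$ by $|T|+o(1)$ when $T_0$ is empty, and otherwise by
\[
x(|T_0|+D)+|T|-|T_0|+o(1)\le|T|+x(1+D)-1+o(1).
\]

For the last claim, suppose that a pair $T$ leaves $o(L)$ of Alice's rows in $R'$, along some subsequence. If $T_0=\emptyset$, then (G2) contradicts $\rho a'>2$. If $T_0=T$, then (G1) contradicts the safety of the old position. If $T_0=\{j\}$, then $I^-(a',1)>1+D^*$ shows that $j$ leaves at least $(1+\Omega(1))L$ of her rows. The other column removes almost all of these. Thus \eqref{eq:chain} gives $c_{R'}(T)-c_{R'}(j)\ge1+\Omega(1)$, contradicting (G2).
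\end{proof}

Alice will finish in one of two ways. Define $\psi(a)=0$ for $a\ge4$, and
\[
\psi(a)=2+\rho(a-1)-a\log a+(a-1)\log(a-1)\qquad(1<a\le4).
\]
For $a\le4$, this is the cost on $aL$ rows of a pair of columns that is doubly green on $L$ of them and divides the rest equally among the other three patterns.

\begin{lemma}[The Squeeze and the Trap]\label{lem:finish}
Suppose Alice is to move in a $1$-safe position of size $(a,b)$, with $a>1$. She wins if
\[
I^+(a,1)+I^-(b,1)<1\quad\text{(squeeze)}\qquad\text{or}\qquad
\psi(a)+\rho b<2\quad\text{(trap)}.
\]
\end{lemma}

\begin{proof}
Suppose a generic $J$ leaves $(1+\Omega(1))L$ of Alice's rows. Then no other column $j$ removes all of them. Indeed, for $T=\{j\}$, this would contradict (G2) if $T_0=\emptyset$, and it would contradict (G1) and $1$-safety if $T_0=T$.

For the squeeze, Alice plays a generic column leading to size
\[
(\max\{1+\varepsilon,a/2\},\ \min\{1-\varepsilon,b/2\}),
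\]
where $\varepsilon>0$ is small. After Bob's reply she still has a row, and he has at most $(1-\varepsilon+o(1))L$ rows. If he has none, she has won. Otherwise, consider his rows together with one of hers. The type that is green only on her row costs at most $1-\varepsilon+o(1)$. Regularity supplies a column of this type, and she plays it.

For the trap, she takes a generic pair that is doubly green on $\max\{1+\varepsilon,a/4\}L$ of her rows and on none of Bob's. Each player's other rows are divided equally among the other three patterns, with symmetric rounding. For small $\varepsilon$, the limiting cost is below $2$. She plays one column of the pair. If Bob plays the other, only her rows remain. If he does not, one of her doubly green rows survives his move, and she plays the other column herself.
\end{proof}

\section{The Strategies Underlying the Threshold}\label{sec:strategy}

We count moves downward by \emph{levels}, with Bob moving at the even levels. Suppose both players have about $\mu2^kL$ rows at a high even level $k$. When $\mu$ is just below $2\kappa$, Alice must attack Bob's rows. When $\mu$ is just above $\kappa$, she must defend her own. We show that these two plans cover the whole interval $\kappa<\mu<2\kappa$.

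In each round below, Bob moves from $(a,b)$ to $(a',b')$, with $c_a$, $c_b$, and $D'$ as in Lemma~\ref{lem:bob}. Alice replies by choosing \emph{targets} $y_a<a'$ and $y_b$, and moving to size
\[
(\max\{y_a,a'/2\},\ \min\{y_b,b'/2\}).
\]
This costs $I^+(a',y_a)+I^-(b',y_b)$. If the cost is below $1$, then Lemma~\ref{lem:alice} applies with $x=\max\{y_a/a',1/2\}$.

\subsection{Attack}

\begin{definition}[Attacking Positions]
Fix $\theta\in[0.62,1)$, and put $\alpha_k=8.3\,\theta\,2^k-0.3$. A position at an even level $k$ is \emph{attacking} if it has credit $0$, $a\ge\alpha_k$, and $b\le\theta v_{k+1}$.
\end{definition}

\begin{lemma}[Maintaining the Attack]\label{lem:attack}
For even $k\ge0$, Alice can force an attacking position at level $k$ from one at level $k+2$, with the same $\theta$.
\end{lemma}

\begin{proof}
Her targets are $\alpha_k$ and $\theta v_{k+1}$.

\emph{Alice's rows.} Write $\alpha=\alpha_{k+2}>20.28$, so that $\alpha_k=(\alpha-0.9)/4$. Choose $\tau\ge0$ so that $z=\alpha(1-\tau)/2$ satisfies $I(\alpha,z)=c_a$. Then $\alpha\tau^2\le\sigma c_a\le\sigma$, so $\tau<0.262$. By monotonicity, $a'\ge z>\alpha_k$. We have
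\[
2\alpha_k-z=(\alpha\tau-0.9)/2\le\alpha\tau(1-0.64\tau)/2,
\qquad (2\alpha_k-z)/z\le1.36\tau.
\]
Therefore \eqref{eq:series} gives
\begin{equation}\label{eq:cancel}
I^+(a',\alpha_k)\le I^+(z,\alpha_k)\le\frac{\alpha\tau^2}{2\sigma}\cdot
\frac{(1-0.64\tau)^2(1+0.37\tau^2)}{1-\tau}\le\frac{c_a}2.
\end{equation}

\emph{Bob's rows.} Put $V=v_{k+3}$, $W=v_{k+2}$, $U=v_{k+1}$, $t=t_{k+3}$, and $s=t_{k+2}$. Thus $W=V(1+t)/2$ and $U=W(1-s)/2<V/4$. Let
\[
\lambda=\frac{\ln(1+s)}{\ln\bigl((1+t)/(1-t)\bigr)}.
\]
Since $t<0.214$ and $1.27t<s<\sqrt2\,t$, we have $1+s<(1+t)/(1-t)<(1+s)^2$. Hence $1/2<\lambda<1$.

On $[V/2,V]$, consider $F(y)=I(y,U)-\lambda I(V,y)$. It satisfies $F(W)=1-\lambda$ and $F'(W)=0$. It is concave, because
\[
(y\ln2)F''(y)=\frac U{y-U}-\frac{\lambda V}{V-y}<1-2\lambda<0.
\]
So $F\le1-\lambda$. Take $y=\max\{b'/\theta,V/2\}$. Homogeneity and monotonicity give
\[
I^-(b',\theta U)\le\theta(1-\lambda)+\lambda I^+(\theta V,b')\le\theta(1-\lambda)+\lambda c_b.
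\]
Together with \eqref{eq:cancel}, this bounds Alice's cost by $\theta(1-\lambda)+\lambda(c_a+c_b)<1$.

\emph{Credit.} Since $1+D'\le2-c_a$, it suffices to check that $\alpha_k(2-c_a)\le z$. We have $\alpha_kc_a\ge\alpha_k\alpha\tau^2/\sigma\ge0.17(\alpha\tau)^2$. Hence
\[
z-\alpha_k(2-c_a)\ge0.45-0.5\,\alpha\tau+0.17(\alpha\tau)^2>0.\qedhere
\]
\end{proof}

\subsection{Defense}

On defense, Alice may have to keep more than half of her rows even when Bob has spent nothing. He can then carry some credit into the next round. She compensates with a reserve of extra rows.

\begin{definition}[Defending Positions]
For even $k$, put $u_k=v_{k+1}t_{k+1}/10$. Let $d_0=1/4$, and let $d_k=1/5$ for $k\ge2$. A position at level $k$ is \emph{defending} if $b\le5.15\cdot2^k$ and either
\begin{itemize}
\item it has credit $0$ and $a>v_k$, or
\item it has credit $d_k$ and $a>v_k+u_k$.
\end{itemize}
At level $0$, we also require it to be $2$-safe.
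\end{definition}

For $k=0,2,4$, the values of $v_k+u_k$ are approximately $5.1172$, $18.960$, and $71.55$.

\begin{lemma}[Maintaining the Defense]\label{lem:defense}
For even $k\ge0$, Alice can force a defending position at level $k$ from one at level $k+2$.
\end{lemma}

\begin{proof}
Put $V=v_{k+2}$, $W=v_{k+1}$, $U=v_k$, $t=t_{k+2}$, and $s=t_{k+1}$. Thus $W=V(1-t)/2$ and $2U-W=Ws$. Let $D\in\{0,1/5\}$ be the initial credit, and let $\ell=\log\frac{1+t}{1-t}$.

We first check that $(a-V)\log(1+t)>D$. This is clear if $D=0$. Otherwise, put $w=t_{k+3}<0.214$. By \eqref{eq:ratio}, $\ln(1+t)\ge1.09w\ge w\chi(w)$, and so
\[
u_{k+2}\log(1+t)=\frac{\ln(1+t)}{5w\chi(w)}\ge\frac15.
\]
The tangent plane of $I$ at $(V,W)$ now gives $c_a>1+D-\ell(a'-W)$. That is,
\begin{equation}\label{eq:surplus}
a'>W+(D'+c_b)/\ell.
\end{equation}
Since $t<0.274$, we have $\ell\le2.06\,t/\ln2$. Also $Ws\le\sigma/s$, so \eqref{eq:ratio} gives $\ell Ws\le4.12\,t/s<3$. Put $\Delta=2\ell u_k=\ell Ws/5<0.6$, and let
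\[
U^*=\begin{cases}U,&D'\le\Delta,\\ U+u_k,&D'>\Delta.\end{cases}
\]
Alice's targets are a number slightly larger than $U^*$, and $5.15\cdot2^k$. The inequalities involving $U^*$ below are strict, so it suffices to check them at $U^*$ itself.

\emph{Cost.} In both cases, \eqref{eq:surplus} gives $a'>W$ and $2U^*-a'<Ws(1-c_b/3)$. In particular, $U^*<a'$. Using \eqref{eq:series}, $I(W,U)=1$, and $c_b\le1.2$, we obtain
\[
I^+(a',U^*)<(1-c_b/3)^2\le1-c_b/2.
\]
Let $\beta=5.15\cdot2^{k+2}$, and choose $\tau\ge0$ with $I(\beta,\beta(1+\tau)/2)=c_b$. Then $b'\le\beta(1+\tau)/2$, so
\[
I^-(b',\beta/4)\le\frac{\beta\tau^2\,\chi(\tau/(1+\tau))}{2\sigma(1+\tau)}\le\frac{c_b}2.
\]
The total cost is therefore below $1$.

\emph{Credit when $D'\le\Delta$.} We have $(1+D')/2<1$, so for credit $0$ it suffices that $U(1+D')<a'$. For $k\ge2$, this follows from $U/W=(1+s)/2<0.61$ and $D'<0.6$. For $k=0$, we have $\ell<0.81$ and $\Delta<0.5$. The linear inequality $U(1+D')<W+D'/\ell$ holds at $D'=0$ and at $D'=0.5$, so \eqref{eq:surplus} finishes this case.

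\emph{Credit when $D'>\Delta$.} We have $(1+D')/2\le1.1<1+d_k$. Put $\Gamma=(1+d_k)/U^*$. For credit $d_k$ it suffices that $\Gamma a'>1+D'$, and hence that $\Gamma a'+c_a>2+D$. By \eqref{eq:dev} and completing the square,
\[
\Gamma a'+c_a\ge\frac{\Gamma a}2(1-0.174\,\Gamma).
\]
For $k=0$ and $k=2$, substituting the lower bounds on $a$ shows that the right side exceeds the following numbers.
\[
\begin{array}{c|cc}
&D=0&D=1/5\\\hline
k=0&2.14&2.21\\
k=2&2.19&2.23
\end{array}
\]
For $k\ge4$, we have $s<0.105$ and $t>s/1.7$. Hence $U^*=V(1-t)(1+1.2s)/4<1.065\,V/4$. Also $\Gamma<0.02$, so the right side exceeds $2.24$.

\emph{Safety when $k=0$.} If $D'\le\Delta$, apply \eqref{eq:safe} to the new position. Suppose $D'>\Delta$. By \eqref{eq:surplus} and $D'\le1.2$, we have $\rho a'>2.76+0.51D'>2+D'$. So the position before Alice's move is $2$-safe. Her new size exceeds $5.117$, and $I^-(5.117,1)>1.25$. The last part of Lemma~\ref{lem:alice} now applies.
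\end{proof}

\subsection{The Last Round}

\begin{lemma}[Winning at Level Zero]\label{lem:last}
Alice wins from every attacking or defending position at level $0$.
\end{lemma}

\begin{proof}
An attacking position has $a\ge4.846>v_0$ and credit $0$, so it is $2$-safe by \eqref{eq:safe}. In all cases, therefore, Bob's move leaves a $1$-safe position. We check the other conditions of Lemma~\ref{lem:finish}.

\emph{Defending positions.} Either $a>4.818$ and $c_a+c_b\le1$, or $a>5.117$ and $c_a+c_b\le1.25$. Direct evaluation gives these lower bounds.
\[
\begin{array}{c|ccc}
y&1.1&1.2&1.5\\\hline
I(4.818,y)&1.08&0.91&0.50\\
I(5.117,y)&1.27&1.09&0.65
\end{array}
\]
Thus $a'>1.1$. With $b\le5.15$ and \eqref{eq:dev}, we obtain these upper bounds.
\[
\begin{array}{c|cccc}
&c_b&b'&I^+(a',1)&I^-(b',1)\\\hline
1.1<a'\le1.2&0.16&3.11&0.62&0.30\\
1.2<a'\le1.5&0.60&3.62&0.43&0.55\\
1.5<a'&1.25&4.07&0.13&0.80
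\end{array}
\]
The squeeze succeeds in each row.

\emph{Attacking positions with $\theta\le0.77$.} Here $b\le0.77v_1<5.15$, so the position is also defending.

\emph{Attacking positions with $0.77<\theta\le0.88$.} Here $a>6.09$ and $b<5.86$. By \eqref{eq:dev}, $a'>1.5$ and $b'<4.36$. If $a'\ge2$, the squeeze costs at most $I(4.36,1)<0.98$. If $a'<2$, then $c_a\ge I(6.09,2)>1/2$. Hence $c_b<1/2$ and $b'<4.07$, and the squeeze costs at most $0.13+0.80$.

\emph{Attacking positions with $\theta>0.88$.} Put $\zeta=1-\theta\in(0,0.12)$ and $\ell=\log\frac{1+t_1}{1-t_1}$. The tangent plane of $I$ at $(\theta v_1,\theta v_0)$, together with $b\le\theta v_1$, gives $c_b\ge\theta+\ell(b'-\theta v_0)$. Since $0.297<\rho/\ell<0.3$ and $c_b\le1-c_a$, we get
\[
\rho b'\le2-\Sigma,\qquad\text{where }\Sigma=1.7\zeta+0.297c_a>0.
\]
Put $d=4-a'$. Since $a\ge8-8.3\zeta>7$, inequality \eqref{eq:dev} gives $a'>1.94$ and $d\le4.15\zeta+0.589\sqrt{8c_a}$. If $d\le0$, then $\psi(a')=0$ and the trap succeeds. Otherwise, by the Cauchy--Schwarz inequality,
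\[
d^2\le\Bigl(\frac{4.15^2\,\zeta}{1.7}+\frac{8\cdot0.589^2}{0.297}\Bigr)\Sigma<10.6\,\Sigma.
\]
We have $\psi(4)=\psi'(4)=0$, and $\psi''(y)=1/(y(y-1)\ln2)$ decreases on $(1,4)$. So $\psi(4-d)/d^2$ increases with $d$. At $d=1.5$ it is below $0.087$.

If $d\le1.5$, it follows that $\psi(a')\le0.087d^2<\Sigma$, and the trap succeeds. If $d>1.5$, then $\Sigma>0.21$ and $b'<4.36$. The squeeze then costs at most $I(1.94,1)+I(4.36,1)<0.01+0.98$.
\end{proof}

\subsection{The Winner on Short Boards}

\begin{theorem}[Short Boards]\label{thm:short}
For each $\mu\in(\kappa,2\kappa)$, there is an $\varepsilon>0$ with the following property. Fix $E>0$, and then fix a sufficiently large even $K$. Consider a random short board on which each player owns between $(\mu-\varepsilon)2^KL$ and $(\mu+\varepsilon)2^KL$ rows, and Bob moves first. For all large $n$, uniformly in these numbers of rows, Alice loses with probability at most $n^{-E}$.
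\end{theorem}

\begin{proof}
If $\mu<5.15$, choose $\varepsilon$ with $[\mu-2\varepsilon,\mu+2\varepsilon]\subset(\kappa,5.15)$. Otherwise, since $8.3\cdot0.62<5.15$ and $8.3<2\kappa$, we can choose $\theta\in[0.62,1)$ and $\varepsilon$ with $[\mu-2\varepsilon,\mu+2\varepsilon]\subset(8.3\theta,2\kappa\theta)$.

Suppose the conclusion fails for infinitely many $n$. For each fixed $r$, the probability that some set $T$ of at most $r$ columns costs more than $|T|+E+1$ is at most $n^{-E-1}L^{O(1)}$. Combining this with Lemma~\ref{lem:generic}, and letting $r$ grow slowly, we find a regular sequence of boards with credit $E+1$, each of which Bob wins. Fix his winning strategies, and start at level $K$.

Alice first removes his credit. Down to an even level $K_1$, she answers size $(a',b')$ by keeping the fraction $(1-\tau)/2$ of each player's rows, where $\tau=(a'+b')^{-1/2}$. This costs $\chi(\tau)/\sigma<1$. By Lemmas~\ref{lem:bob} and~\ref{lem:alice}, a round that begins with credit $D$ ends with credit $\max\{0,D/2-\tau\}$. In particular, no move costs more than $E+2$.

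By \eqref{eq:dev}, the move at level $k$ changes the normalized sizes $a/2^k$ and $b/2^k$ by $O_E(2^{-k/2})$, as long as they remain bounded. These changes are summable. So if $K_1$ is large in terms of $E$ and $\varepsilon$, both normalized sizes stay within $2\varepsilon$ of $\mu$ down to level $K_1$, for every $K$.

The last value of $\tau$ is bounded below in terms of $K_1$, and each earlier round at least halves the credit. Thus, for large $K$, the credit at level $K_1$ is $0$. Since $v_k/2^k\to\kappa$, this position is defending or attacking, provided $K_1$ was chosen large enough. Lemmas~\ref{lem:attack}--\ref{lem:last} now show that Alice wins, a contradiction.
\end{proof}

\section{From Short Boards to Tall Boards}\label{sec:tall}

On a tall board, too many openings lead to the endgame for a direct union bound. We work backwards instead. Each turn of Bob's multiplies Alice's probability of losing by at most $n$, while each turn of hers raises it to a power greater than one. For the latter step we use a consequence of Shearer's lemma, which is also a case of Finner's inequality \cite{Finner}.

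\begin{proposition}[{\cite[Theorem 1.2]{GLSS}}]\label{prop:read}
Suppose that $r$ events, each of probability $p$, are determined by a finite family of independent random variables, and that each variable is used by at most $k$ of the events. Then all $r$ events occur with probability at most $p^{r/k}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By passing to subsequences, we may assume that $\lfloor\Lambda\rfloor$ has constant parity and that $\kappa2^{\Lambda-\lfloor\Lambda\rfloor}\to\mu\in(\kappa,2\kappa)$. Let Alice be the first player if $\lfloor\Lambda\rfloor$ is even, and the second player otherwise. Fix either play convention.

Call a row \emph{heavy} if it has more than $\nu n$ green cells. Since $m\le2^{(1-\delta)n}$, we can fix $\nu\in(1/2,1)$ so that the expected number of heavy rows is $2^{-\Omega(n)}$.

Build a board by taking $N_w$ copies of each of the $2^n$ possible rows $w$, where the $N_w$ are independent Poisson variables of mean $m2^{-n}$. Then delete the heavy rows. For a set $P$ of columns, let $F_P$ be the event that no row survives $P$, or that Alice loses from the position reached by playing $P$. By symmetry, its probability depends only on $i=|P|$. Call this probability $p_i$.

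Let $i<n$. If Bob moves next, then $F_P$ implies $F_{P\cup\{j\}}$ for some $j\notin P$. If Alice moves next, then $F_P$ implies $F_{P\cup\{j\}}$ for all $n-i$ choices of $j$. The event $F_{P\cup\{j\}}$ uses $N_w$ only if $w$ is not heavy and survives $P\cup\{j\}$. So each $N_w$ is used by at most $\nu(n-i)$ of these events. The union bound and Proposition~\ref{prop:read} give
\begin{equation}\label{eq:amp}
p_i\le n\,p_{i+1}\quad\text{on Bob's turns},\qquad
p_i\le p_{i+1}^{1/\nu}\quad\text{on Alice's turns}.
\end{equation}

Put $E=1+\nu/(1-\nu)$. Take a large even constant $K$, and let $M=\lfloor\Lambda\rfloor-1-K$. Then $M\to\infty$, and it is Bob's turn after $M$ moves. There remain $n-M\ge\delta n$ columns, so $\log(n-M)=L-O(1)$.

Before the deletion of heavy rows, the number of rows of either player that survive $M$ fixed columns is Poisson with mean $(\mu+o(1))2^KL$. Both numbers lie in the range of Theorem~\ref{thm:short} except with probability $\exp(-\Omega(\varepsilon^22^KL))$. For large $K$, this is at most $n^{-E-1}$. Given the two numbers, the surviving rows form a random short board on the remaining columns. Apply Theorem~\ref{thm:short} with exponent $E+1$, and add the probability that a heavy row exists. We obtain $p_M\le n^{-E}$ for large $n$.

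By \eqref{eq:amp}, two backward steps from a turn of Bob's change a bound $n^{-y}$ into $n^{-(y/\nu-1)}$. The fixed point of this map on exponents is $\nu/(1-\nu)=E-1$. Therefore
\begin{equation}\label{eq:final}
p_i\le n^{-\nu^{-\lfloor(M-i)/2\rfloor}}\qquad(0\le i\le M).
\end{equation}

The event $\sum_wN_w=m$ has probability at least $1/(e\sqrt m)$. Conditioned on it, the board before deletion is the uniform $m\times n$ board, up to the order of its rows. Thus Alice loses on the uniform board with probability at most $e\sqrt m\,p_0+2^{-\Omega(n)}$. This is $n^{-\omega(1)}$, because $m=O(2^ML)$ and $M\to\infty$. This determines the winner under both conventions.

It remains to find the normal-play value. If Alice is the second player, it is $0$. If she is the first player, then except with probability $e\sqrt m\,np_1+2^{-\Omega(n)}=n^{-\omega(1)}$, every column is a legal and winning first move. Every option then has value $0$, so the board has value $*$.
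\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
When $m=n$, the preceding proof works for every fixed $\nu\in(1/2,1)$, and $M=L-\log L-O(1)$. By \eqref{eq:final}, both $p_0$ and $p_1$ are at most $\exp(-n^{\frac12\log(1/\nu)-o(1)})$. Letting $\nu$ approach $1/2$ gives the first claim.

For the second claim, take $\nu=0.6$. If $i\le L-4\log L$, then $M-i\ge3\log L-O(1)$, and \eqref{eq:final} gives $p_i\le n^{-\Omega(L^{1.1})}$. There are at most $n^L$ sets of columns of these sizes. A union bound, followed by the same conditioning, completes the proof.
\end{proof}

\section{Conclusions and Future Work}

Although \TW{} is PSPACE-complete, almost all boards with the dimensions covered by Theorem~\ref{thm:main} have the same value. The thresholds are set by the endgame. The factor $2^k$ comes from the halving of the rows, the recurrence \eqref{eq:rec} comes from the players' budgets, and its initial value $2/\log(4/3)$ comes from the two-column trap.

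Our results leave several questions open.
\begin{itemize}
\item We have not treated the case in which $\Lambda$ approaches the integers. Within our range of dimensions, only there can a random board give both players a real chance. How wide is this window, and which nimbers occur in it?
\item Our strategies are for a fair coin. Where are the thresholds when a cell is green with probability $p\ne1/2$?
\item \textsc{Friend Circle} generalizes both \TW{} and \textsc{Node Kayles} \cite{TW}. In \textsc{Node Kayles}, there is no short list of independent rows to divide between the players. Does its winner on a dense random graph also oscillate?
\end{itemize}

\end{document}
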